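# The Exact Exponent of the Gap to Capacity of ASK and Square QAM with Average Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equally spaced constellation with $m$ points per real dimension cannot reach the capacity of the AWGN channel, even with its capacity achieving probability mass function (PMF). This work determines the exact exponent at which the gap vanishes as $m\to\infty$, for every fixed signal-to-noise ratio $S$. The exponent is obtained for every spacing proportional to $m^{-1/2}$ and for the best spacing. It is given by an obstacle problem for subharmonic functions in the plane. The sampled Gaussian PMF, which is the usual choice in practice, is shown to have exponent exactly $\pi/\sqrt{1+2S}$ at its best spacing. This is strictly below the optimum for every $S$. The ratio of the two optimized exponents tends to infinity as $S\to0$ and equals $1+1/(12S)+O(S^{-2})$ as $S\to\infty$.

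## I. Introduction

The capacity of the AWGN channel is attained only by a Gaussian input. Practical transmitters use equally spaced signal points, namely $m$-ASK in one dimension and $m^2$-QAM in two. The designer can choose the spacing and the PMF, and needs to know how much capacity is lost when both are chosen well.

The customary PMF is the sampled Gaussian density [2], [3]. Böcherer, Altenbach, and Mathar [1] instead computed the capacity achieving PMF of a fixed constellation and approximated it by prefix-free modulation codes. For 64-QAM, they found that the sampled Gaussian is nearly optimal at some operating points and visibly worse at others. A further numerical study is [4]. These results leave two questions. How close can an equally spaced constellation come to the Shannon capacity? And how much of this does the sampled Gaussian achieve?

The known convergence rates mostly concern freely placed points. Wu and Verdú [5] showed that Gauss quadrature gives a gap $O(e^{-2m\log(1+1/S)})$. Ma, Wu, and Yang [6] corrected the converse in [5] and showed that the best exponent has order $S^{-1/2}$ for large $S$, without determining the constant. For the related problem of Gaussian kernel quadrature, non-matching bounds are given in [7]. Ling and Belfiore [8] bound the loss of the sampled Gaussian on an infinite lattice. The recent works [9], [10] count mass points under a growing peak constraint. To our knowledge, no exact exponent was known for equally spaced constellations.

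We answer both questions at the level of the exponent, for Gaussian noise, fixed $S$, and $m\to\infty$. Put $r=\sqrt{1+2S}$ and $\theta=\operatorname{artanh}(1/r)$. The main result, Proposition 7, states that the smallest gap is $e^{-mE(S)+o(m)}$ and gives $E(S)$ by a variational formula. The best sampled Gaussian has exponent $\pi/r$, and $E(S)>\pi/r$ for all $S$. We have no elementary expression for $E(S)$, but we prove that $\pi\theta/2\le E(S)\le\pi\theta$ for all $S$, and that $E(S)=\pi\sqrt{\theta/r}$ up to an error exponentially small in $r$ as $S\to\infty$. For $S\ge1/2$, we also determine exactly the spacings of order $m^{-1/2}$ for which the sampled Gaussian has the optimal exponent.

Three ideas are borrowed. Balancing aliasing against truncation is classical for the trapezoidal rule [11]. Constrained potential problems for polynomials that are small on a grid are due to Rakhmanov [12] and Dragnev and Saff [13]. Positive quadrature weights are obtained by duality in [14].

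Section II fixes the notation, and Section III turns the gap into a quadrature error. Section IV introduces the obstacle problem, and Section V proves the main result. The sampled Gaussian is treated in Section VI. Section VII compares the two exponents.

## II. Problem Statement

Let $Y=X+Z$, where $Z$ is independent of $X$ and has the standard Gaussian density $\varphi$. The input takes the values
$$x_j=\delta\Bigl(j-\frac{m+1}{2}\Bigr),\qquad j=1,\dots,m,$$
and its PMF $\mathbf p$ must satisfy $\sum_jp_jx_j^2\le S$. Logarithms are natural. Let $\gamma$ and $q$ be the centered Gaussian densities of variance $S$ and $1+S$, and let $q_{\mathbf p}(y)=\sum_jp_j\varphi(y-x_j)$. Expanding the Kullback–Leibler distance as in [1, Prop. 1] shows that the gap to capacity is
$$\Delta(\mathbf p)=\tfrac12\log(1+S)-I(X;Y)=D(q_{\mathbf p}\|q)+\frac{S-\sum_jp_jx_j^2}{2(1+S)}.\tag{1}$$

Let $\Delta_m(\delta)$ be the infimum of (1) over all admissible PMFs. Let $\Delta_m^{\rm SG}(\delta)$ be the infimum over the admissible *sampled Gaussians* $p_j\propto e^{-\nu x_j^2}$, $\nu\in\mathbb R$. An empty infimum is $+\infty$.

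For $m^2$-QAM in circularly symmetric Gaussian noise at signal-to-noise ratio $S$, both gaps are exactly twice as large. Indeed, the mutual information is at most the sum over the two real components, the capacity of a component is concave in its power, and sampled Gaussians factor. All exponents below therefore hold for square QAM as well.

Put $\sigma^2=2Sr^2/(1+S)$. A sequence of spacings $\delta_m$ has *scale* $\lambda$ if
$$\frac{m\delta_m^2}{2\pi\sigma^2}\longrightarrow\lambda.$$
We seek the limits of $-\frac1m\log\Delta_m$ and $-\frac1m\log\Delta_m^{\rm SG}$, for each scale and for the best spacing. The letters $c,C$ denote positive constants that may change from line to line.

## III. The Gap as a Quadrature Error

For a nonnegative vector $\mathbf p$, not necessarily normalized, define
$$\chi(\mathbf p)^2=\int\frac{(q_{\mathbf p}-q)^2}{q}\,dy.$$

**Proposition 1.** *Let $L\to\infty$.*

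*(i) Suppose $\chi(\mathbf p)^2\le e^{-L+o(L)}$ and $\max_jx_j^2=O(L)$. Then there are $\alpha,\beta=O(\chi(\mathbf p))$ such that $p_je^{\alpha+\beta x_j^2}$ is a PMF with power $S$ and gap at most $e^{-L+o(L)}$.*

*(ii) Suppose $\mathbf p$ is an admissible PMF with $\Delta(\mathbf p)\le e^{-L}$. Then setting $\mathbf p$ to zero outside a suitable symmetric interval gives a vector $\mathbf p'$ with $\chi(\mathbf p')^2\le e^{-L+o(L)}$.*

*Proof.* (i) Input moments are integrals of polynomials against $q_{\mathbf p}$. By the Cauchy–Schwarz inequality, the moments of order $0,2,4$ are within $O(\chi)$ of $1,S,3S^2$. For $|\beta|\le L^{-2}$, the power of the normalized tilted vector therefore has derivative $2S^2+o(1)$ in $\beta$. Hence some $\alpha,\beta=O(\chi)$ give mass one and power $S$. The output density changes pointwise by a factor $1+O(L\chi)$, so the new value of $\chi$ is $O(L\chi)$. Now use (1) and $D\le\chi^2$.

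(ii) By (1), $\int(\sqrt{q_{\mathbf p}}-\sqrt q)^2\le D(q_{\mathbf p}\|q)\le e^{-L}$. Put $y_0=\sqrt{2(1+S)L}$. We have
$$q_{\mathbf p}(y+t)+q_{\mathbf p}(y-t)\ge2e^{-t^2/2}q_{\mathbf p}(y),\qquad q_{\mathbf p}\le2q+2(\sqrt{q_{\mathbf p}}-\sqrt q)^2.$$
For $|y|\le y_0$, these inequalities give
$$q_{\mathbf p}(y)\le C\int_{y-1}^{y+1}q_{\mathbf p}\le C\bigl(e^{|y|}q(y)+e^{-L}\bigr)\le e^{o(L)}q(y).$$
Thus $q_{\mathbf p}(\pm y_0)$ and $\int_{-y_0}^{y_0}(q_{\mathbf p}-q)^2/q$ are at most $e^{-L+o(L)}$.

Put $\kappa=r^2/(2+2S)$ and $x_*=\kappa y_0$, and delete the points with $|x_j|>x_*$. The ratio $\varphi(y-x)/\varphi(y_0-x)$ is monotone in $x$. Consequently
$$g(y)=q_{\mathbf p}(y_0)\frac{\varphi(y-x_*)}{\varphi(y_0-x_*)}$$
bounds the contribution of the points $x_j>x_*$ when $y\le y_0$, and it bounds $q_{\mathbf p'}(y)$ when $y\ge y_0$. Moreover,
$$\frac{g(y)^2}{q(y)}=\frac{q_{\mathbf p}(y_0)^2}{q(y_0)}e^{-\kappa(y-y_0)^2}$$
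has integral at most $e^{-L+o(L)}$. The negative side is treated in the same way, and $\int_{|y|>y_0}q\le2e^{-L}$. ∎

We now write $\chi$ as the norm of a functional. Throughout, $z=a+ib$ and
$$Q(z)=1-a^2+r^2b^2.$$
For a large parameter $\ell$, consider the Hilbert space of entire functions with
$$\|G\|^2=\frac{2S\ell}{\pi}\iint|G|^2e^{-2\ell Q}\,da\,db<\infty.$$
Division by $e^{\ell(1-(1+S)z^2)}$ maps it onto the Fock space with weight $e^{-2S\ell|z|^2}$. Its reproducing kernel is therefore
$$K(z,\zeta)=\exp\ell\bigl(2+2Sz\bar\zeta-(1+S)(z^2+\bar\zeta^2)\bigr),$$
and $|G(z)|\le\|G\|e^{\ell Q(z)}$. To $\mathbf p$ we associate nodes, weights, and an error functional:
$$z_j=\frac{x_j}{\sigma\sqrt\ell},\qquad c_j=\frac{p_j}{\sigma\sqrt\ell\,\gamma(x_j)},\qquad\Lambda(G)=\int_{\mathbb R}G-\sum_jc_jG(z_j).$$
For $x=\sigma\sqrt\ell\,a$ and $x'=\sigma\sqrt\ell\,a'$, a Gaussian integral gives
$$\sigma^2\ell\,\gamma(x)\gamma(x')\int\frac{\varphi(y-x)\varphi(y-x')}{q(y)}\,dy=\frac{r\ell}{\pi}e^{-2\ell}K(a,a').$$
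Applying $\Lambda$ in both variables yields
$$\chi(\mathbf p)^2=\frac{r\ell}{\pi}e^{-2\ell}\|\Lambda\|^2.\tag{2}$$

The nodes are the points of $\Gamma\cap[-B_\ell,B_\ell]$, where $\Gamma$ is a translate of $h\mathbb Z$. Write $h=\pi/(\ell\omega_\ell)$. A sequence of such node sets with $\ell\to\infty$ has *type* $(\omega,B)$ if $\omega_\ell\to\omega\in(0,\infty)$ and $B_\ell\to B\in[0,\infty]$.

To test whether an exponent $E>0$ is achievable, we take $\ell=Em/2$. Constellations of scale $\lambda\in(0,\infty)$ then have the type given by
$$\omega^2=\frac{\pi}{\lambda E},\qquad B^2=\frac{\pi\lambda}{E}.\tag{3}$$

## IV. The Obstacle Problem

For $\omega>0$, define
$$\mathcal U_\omega=\{u\le Q:\ u\text{ and }(u-\omega|b|)_+\text{ are subharmonic on }\mathbb C\}.$$
The second condition matters only at real points where $u>0$. It expresses that an entire function which is bounded on $\Gamma$ can be exponentially large on the real line only where its zeros are at least as dense as $\Gamma$. The sub-mean inequality at real points shows that $\mathcal U_\omega$ shrinks as $\omega$ grows.

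We first construct one member. Put $a_0=(r\theta)^{-1/2}$ and $\omega_0=2ra_0$. For $z=a_0\cosh(s+i\psi)$ with $s\ge0$, let
$$U(z)=\tfrac12ra_0^2(2s-\sinh2s\cos2\psi).$$
This function is harmonic off the slit $[-a_0,a_0]$. It vanishes on the slit and has normal derivative $2r\sqrt{a_0^2-a^2}$ on both sides, so it is subharmonic. Furthermore,
$$U(ib)\ge\omega_0|b|,\qquad U(\pm a)=-2r\int_{a_0}^a\sqrt{t^2-a_0^2}\,dt\quad(a\ge a_0),\tag{4}$$
and $U=-r\operatorname{Re}z^2+ra_0^2\log|z|+O(1)$ at infinity.

With $g=r\sinh s-\cosh s$, direct calculation gives
$$Q-U=a_0^2(f_1\cos^2\psi+f_2\sin^2\psi),$$
$$f_1=r(\theta-s)+g\cosh s,\qquad f_2=r(\theta-s)+rg\sinh s.$$
Here $f_1'=2g\sinh s$, $f_2'=2rg\cosh s$, and $g$ has the sign of $s-\theta$. Let $\Omega$ be the filled ellipse $s\le\theta$. It follows that $U\le Q$ everywhere, that $U$ and $Q$ agree together with their gradients on $\partial\Omega$, and that $Q-U\le1$ on $\Omega$. At the real endpoints of $\Omega$ we have $Q=U<0$, so $[-1,1]\subset\Omega$.

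The function equal to $U$ on $\Omega$ and to $Q$ elsewhere is subharmonic and nonpositive on $\mathbb R$. It therefore belongs to every $\mathcal U_\omega$. The upper semicontinuous regularization of the supremum of $\mathcal U_\omega$ again satisfies the defining conditions. Hence $\mathcal U_\omega$ has a largest member, which we call $u_\omega$. It is nonincreasing in $\omega$, and
$$\max(U,Q-1)\le u_\omega\le Q,\qquad u_\omega=Q\text{ outside }\Omega.\tag{5}$$

**Proposition 2.** *The function $u=u_\omega$ has the following properties.*

*(i) It is continuous, even in $a$ and in $b$, and nonincreasing in $|a|$.*

*(ii) If $\omega\ge\omega_0$ or $u(0)=0$, then $u=U$ on $\Omega$.*

*(iii) The function $M(b)=u(ib)$ is convex and differentiable for $b>0$, and $M'(0+)\le\omega$.*

*Proof.* We use one observation repeatedly. If $v\ge u$, then $v$ inherits both sub-mean inequalities at all points where $v=u$.

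(i) Evenness follows from maximality. For $s>0$, replace $u$ on the half-plane $a<s$ by $\max\{u(z),u(2s-\bar z)\}$. Since $Q(2s-\bar z)\le Q(z)$ there, the result is in $\mathcal U_\omega$. Maximality gives $u(2s-\bar z)\le u(z)$ for $a<s$, which is the monotonicity.

Next, on a large disc containing $\Omega$, replace $u$ by $\max\{u(z),u(z+s)-C|s|\}$, where $s\in[-1,1]$. For large $C$, the second function is at most $Q$ on the disc, so nothing changes outside $\Omega$. Maximality shows that $u$ is Lipschitz in $a$ on the disc. It is thus the uniform limit there of its averages over short horizontal segments. These averages are continuous by the Riesz decomposition, because the corresponding average of $\log|z|$ is continuous.

(ii) Suppose $u-U$ has a positive maximum on $\Omega$. Near a maximum point off the slit, $u-U$ is subharmonic. At a maximum point on the slit we have $u>0$, so $u(0)>0$ and hence $\omega\ge\omega_0$. Near such a point, both $u-\omega|b|$ and $\omega|b|-U$ are subharmonic. The set of maximum points is therefore open and closed in the interior of $\Omega$. This contradicts $u=U$ on $\partial\Omega$.

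(iii) The function $M(b)=\sup_su(z+s)$, with $s$ real, is subharmonic and depends only on $b$. Hence it is convex. Let $b>0$. If $u(ib)<Q(ib)$, Poisson modification in a small disc and maximality show that $u$ is harmonic near $ib$. If $u(ib)=Q(ib)$, the convex function $M$ touches a smooth function from below. In both cases $M$ is differentiable at $b$.

Suppose $M'(0+)>\omega$. Then $u(0)<1$, because $M\le1+r^2b^2$. Also $u-\omega|b|\ge0$ near the origin. This follows from continuity if $u(0)>0$, and from (ii) and $\omega_0=M'(0+)>\omega$ if $u(0)=0$. Poisson modification of $u-\omega|b|$ in a small disc is thus admissible, so this function is harmonic near the origin. Since it is even in $b$, we get $M'(0+)=\omega$, a contradiction. ∎

The exponent will depend on two quantities:
$$A(\omega)=\max\{a\ge0:u_\omega(a)\ge0\},\tag{6}$$
$$\omega_c=\inf\Bigl\{\omega>0:\ \min_{b\ge0}\bigl[u_\omega(ib)-2\omega b\bigr]<0\Bigr\}.\tag{7}$$
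Both $A(\omega)$ and the minimum in (7) are nonincreasing in $\omega$. From (4), (5), and Proposition 2(ii),
$$a_0\le A(\omega)\le1,\qquad A(\omega_0)=a_0,\qquad\omega_0/2\le\omega_c\le\min(r,\omega_0).\tag{8}$$

We need the following compactness theorem [15, Thm. 4.1.9]. A sequence of subharmonic functions $v_n$ on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along this subsequence, $\limsup\sup_F(v_n-f)\le\sup_F(v-f)$ for every compact $F$ and continuous $f$.

**Proposition 3.** *Consider a sequence of type $(\omega,B)$ and let $\varepsilon>0$. For all large $\ell$, every entire $G$ with $|G|\le e^{\ell Q}$ and $h\sum_\Gamma|G|\le1$ satisfies $|G|\le e^{\ell(u_\omega+\varepsilon)}$ on $\mathbb C$.*

*Proof.* Otherwise there is a sequence of counterexamples. By (5), they violate the bound at points of $\Omega$. Along a subsequence, $\ell^{-1}\log|G|$ then converges in $L^1_{\rm loc}$ to a subharmonic $v\le Q$.

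Choose a real $\psi$ such that $s(z)=\sin(\ell\omega_\ell z+\psi)$ has zero set $\Gamma$. The function
$$F(z)=\frac{G(z)}{s(z)}-\sum_{\zeta\in\Gamma}\frac{G(\zeta)}{s'(\zeta)(z-\zeta)}$$
is entire. Since $|s'(\zeta)|=\pi/h$, the sum has modulus at most $1/(\pi|b|)$. Hence
$$\bigl|\log^+|F|-\log^+|G/s|\bigr|\le\log\Bigl(1+\frac1{\pi|b|}\Bigr),$$
and the right side is locally integrable. Also $\ell^{-1}\log|s|\to\omega|b|$ in $L^1_{\rm loc}$. The subharmonic functions $\ell^{-1}\log^+|F|$ therefore converge in $L^1_{\rm loc}$ to $(v-\omega|b|)_+$.

This limit agrees almost everywhere with a subharmonic function. The two agree everywhere, because each equals its essential upper limit at every point. Thus $v\in\mathcal U_\omega$, and so $v\le u_\omega$. The last part of the compactness theorem, applied on $\Omega$ with $f=u_\omega$, gives a contradiction. ∎

Finally, we record how such growth bounds control aliasing. Let $u$ be $Q$ or any $u_{\omega'}$, and put
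$$M(b)=u(ib),\qquad k(t)=\min_{b\in\mathbb R}\,[M(b)-tb].$$
The function $k$ is even and concave, and $k(t)\le1-t^2/(4r^2)$. By (5) and Proposition 2(i), $u(a+ib)\le M(b)+\min(0,1-a^2)$.

Write $\hat G(\xi)=\int_{\mathbb R}G(a)e^{i\xi a}\,da$. If $|G|\le e^{\ell(u+\varepsilon)}$, shifting the line of integration gives
$$|\hat G(\ell t)|\le3e^{\ell(k(t)+\varepsilon)}.\tag{9}$$
Poisson summation gives
$$h\sum_{\zeta\in\Gamma}G(\zeta)e^{i\xi\zeta}=\hat G(\xi)+\sum_{n\ne0}\epsilon_n\hat G(\xi+2n\ell\omega_\ell),\qquad|\epsilon_n|=1.\tag{10}$$
In particular, by the quadratic decay of $k$,
$$\Bigl|\int_{\mathbb R}G-h\sum_\Gamma G\Bigr|\le Ce^{\ell(k(2\omega_\ell)+\varepsilon)}.\tag{11}$$

## V. Capacity Achieving PMFs

We first show that good nonnegative weights exist when the grid is fine enough and wide enough.

**Proposition 4.** *Consider a sequence of type $(\omega,B)$ with $\omega>\omega_c$ and $B>A(\omega)$. For some $c>0$, there are real weights $c_j=h(1+O(e^{-c\ell}))$, uniformly in $j$, with $\|\Lambda\|=O(e^{-c\ell})$.*

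*Proof.* Let $N(G)=\|G\|+h\sum_\Gamma|G|$. If $N(G)\le1$, Proposition 3 applies. For $u=u_\omega$ we have $k(2\omega)<0$. At the grid points outside $[-B_\ell,B_\ell]$, we have $u\le\min(-c,1-a^2)$. Taking $\varepsilon$ small and using (11), we obtain for all $G$
$$\Bigl|\int_{\mathbb R}G-h\sum_\Gamma G\Bigr|+h\sum_{\Gamma\setminus[-B_\ell,B_\ell]}|G|\le e^{-c\ell}N(G).$$
For large $\ell$, the outer grid points thus contribute at most half of $N(G)$. Hence
$$\Bigl|\int_{\mathbb R}G-h\sum_jG(z_j)\Bigr|\le2e^{-c\ell}\Bigl(\|G\|+h\sum_j|G(z_j)|\Bigr).$$

Restrict to functions that are real on $\mathbb R$, and embed them by $G\mapsto(G,(hG(z_j))_j)$ into the direct sum with the norm on the right. By the Hahn–Banach theorem,
$$\int_{\mathbb R}G-h\sum_jG(z_j)=\Lambda(G)+h\sum_jd_jG(z_j)$$
with $\|\Lambda\|\le2e^{-c\ell}$ and real $|d_j|\le2e^{-c\ell}$. Take $c_j=h(1+d_j)$. The representer of $\Lambda$ is real on $\mathbb R$, so the restriction to real functions does not change its norm. ∎

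For the converse, we need entire functions that follow $u_{\omega'}$ and have one sign on the grid.

**Proposition 5.** *Consider a sequence of type $(\omega,B)$. Let $u=u_{\omega'}$ with $\omega'>\omega$, and fix a bounded set $\mathcal K\subset\mathbb C$. There are $C_0,\tau_0>0$ with the following property. Let $J\subset\mathbb R$ be empty or the closure of an open interval on which $u>0$, and let $\zeta_\ell\to\zeta\in\mathcal K\setminus J$. Then, along a subsequence, there are entire functions $G$, real on $\mathbb R$, such that:*

*(i) $G=0$ on $\Gamma\cap J$ and $G\ge0$ on $\Gamma$;*

*(ii) $|G(\zeta_\ell)|\ge e^{\ell(u(\zeta)-o(1))}$;*

*(iii) for each $\tau\in(0,\tau_0)$ and all large $\ell$,*
$$|G(z)|\,e^{\ell\tau(1+|z|^2)}\le e^{\ell(u(z)-\tau|z|^2+C_0\tau)},\qquad z\in\mathbb C.\tag{12}$$

*Proof.* Choose $R>1$ with $\mathcal K\subset R\Omega$. Define $\bar u=u$ on $R\Omega$ and $\bar u(z)=1+R^2(U(z/R)-1)$ elsewhere. The latter expression is at most $Q$ and agrees with $Q$ to first order on $\partial(R\Omega)$. Hence $\bar u\le u$ is continuous and subharmonic, and its Riesz measure $\mu$ has compact support. By the behavior of $U$ at infinity and Liouville's theorem,
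$$\bar u(z)=c_0-r\operatorname{Re}z^2+\int\log|z-\xi|\,d\mu(\xi)$$
for a real constant $c_0$. Since $1<r<r^2$, we have $u-\bar u\ge c|z|^2$ for large $|z|$.

Near the interior of $J$, the function $u-\omega'|b|$ is subharmonic. Hence $\mu$ dominates the measure $\mu_1=(\omega/\pi)\,da|_J$. The remainder $\mu_2=\mu-\mu_1$ is positive and invariant under conjugation. It has a continuous logarithmic potential $V$ and total mass $|\mu_2|>0$.

Let $P_1$ be the monic polynomial whose zeros are the points of $\Gamma\cap J$, together with one adjacent grid point if this is needed to make the degree even. Then $P_1\ge0$ on $\Gamma$. Draw $\xi_1,\xi_2,\dots$ independently from $\mu_2/|\mu_2|$ and set
$$P_2(z)=\prod_{n\le\ell|\mu_2|/2}(z-\xi_n)(z-\bar\xi_n),\qquad G=e^{\ell(c_0-rz^2)}P_1P_2.$$
Then (i) holds.

Almost surely, the zero counting measures of $P_1$ and $P_2$, divided by $\ell$, converge weakly to $\mu_1$ and $\mu_2$. For weakly convergent positive measures on a fixed compact set, the upper limit of the potentials $\int\log|z-\xi|$ along convergent points is at most the limit potential (the principle of descent [16, Thm. I.6.8]). By continuity of $\bar u$, we get $\ell^{-1}\log|G|\le\bar u+o(1)$ uniformly on compact sets. Near infinity, weak convergence gives the same bound with error $o(1)\log|z|$. Therefore
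$$\ell^{-1}\log|G(z)|\le\bar u(z)+o(1)(1+|z|^2)$$
on $\mathbb C$. The quadratic gap between $u$ and $\bar u$ now gives (iii), with constants that depend only on $\bar u$.

Since $\zeta\notin J$, the quantity $\ell^{-1}\log|P_1(\zeta_\ell)|$ converges to the potential of $\mu_1$ at $\zeta$. The random variables $\ell^{-1}\log|P_2(\zeta_\ell)|$ are uniformly bounded above. Their upper limit is almost surely at most $V(\zeta)$, and their means converge to $V(\zeta)$. They therefore converge to $V(\zeta)$ in mean, and almost surely along a subsequence. Fixing a realization gives (ii). ∎

Two consequences of (12) will be used. First, $|G|\le e^{\ell(u+o(1))}$ uniformly on $\mathbb C$. Second, every entire $\tilde G$ whose modulus is bounded by the left side of (12) satisfies
$$\|\tilde G\|\le\sqrt{S/\tau}\;e^{C_0\tau\ell}.\tag{13}$$

**Proposition 6.** *Suppose that a sequence of type $(\omega,B)$ carries weights $c_j\ge0$ with $\|\Lambda\|\le e^{-\varepsilon\ell}$ for some $\varepsilon>0$. Then $\omega\ge\omega_c$, and $B\ge A(\omega')$ for every $\omega'>\omega$.*

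*Proof.* Fix $\omega'\in(\omega,2\omega)$, and let $M$ and $k$ belong to $u=u_{\omega'}$.

*Step 1: $k(2\omega)<0$.* Suppose $k(2\omega)\ge0$. Choose a small $\tau>0$ such that $t=2\omega-\tau>\omega'$. By Proposition 2(iii), there is $b_1>0$ with $M'(b_1)=t$. Hence
$$k(t)>k(2\omega)\ge0.$$
The point $b_1$ stays bounded as $\tau\to0$, so in Proposition 5 we may assume $\tau<\tau_0$ and $C_0\tau<\varepsilon$. Apply that proposition with $\zeta_\ell=ib_1$ and with $J$ the closure of $\{a\in\mathbb R:u(a)>0\}$. At grid points outside $J$ we have $u\le\min(0,1-a^2)$, so
$$h\sum_\Gamma|G|\le e^{o(\ell)}.\tag{14}$$

By Fourier inversion,
$$G(ib_1)=\frac{\ell}{2\pi}\int\hat G(\ell s)e^{\ell sb_1}\,ds,$$
and the left side has modulus at least $e^{\ell(M(b_1)-o(1))}$. Since $M$ is differentiable at $b_1$, the concave function $k(s)+sb_1$ attains its maximum $M(b_1)$ only at $s=t$. By (9), the part of the integral outside any neighborhood of $t$ is exponentially smaller than the left side. Hence there are $s_\ell\to t$ with
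$$|\hat G(\ell s_\ell)|\ge e^{\ell(k(t)-o(1))}.$$

Put $\xi=\ell(s_\ell-2\omega_\ell)=-\ell(\tau+o(1))$ in (10). The term $n=1$ is $\hat G(\ell s_\ell)$. By (9) and (14), the left side and the terms $n\ne0,1$ together are at most $e^{\ell(k(2\omega)+o(1))}$. The term $n=1$ must therefore be cancelled by $\hat G(\xi)$. Using also (11), we find
$$|\hat G(\xi)|\ge e^{\ell(k(t)-o(1))},\qquad|\hat G(0)|\le e^{\ell(k(2\omega)+o(1))}.$$

For a suitable real phase $\psi$, the function $\tilde G(z)=G(z)(1+\cos(\xi z+\psi))$ has integral $\hat G(0)-|\hat G(\xi)|$, which tends to $-\infty$. It is nonnegative on $\Gamma$, so $\Lambda(\tilde G)\to-\infty$. But (13) applies to $\tilde G$ and gives $\Lambda(\tilde G)\to0$. This contradiction proves Step 1.

It follows that $k(2\omega')<0$, so $\omega'\ge\omega_c$. Letting $\omega'\downarrow\omega$ gives $\omega\ge\omega_c$.

*Step 2: $B\ge A(\omega')$.* Suppose $B<B'<a_1=A(\omega')$. Apply Proposition 5 with grid points $\zeta_\ell\to a_1$ and with $J$ the closure of $\{a\in(-B',B'):u(a)>0\}$. Choose $\tau<\tau_0$ with $C_0\tau<\min(\varepsilon,-k(2\omega))$, and set
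$$\tilde G(z)=(z^2-B'^2)\,e^{\ell\tau z^2/2}\,G(z).$$
At the grid points in $[-B',B']$, this function is nonpositive and has modulus at most $e^{\ell(\tau B'^2/2+o(1))}$. At all other grid points it is nonnegative. Since $u(a_1)=0$, we have $\tilde G(\zeta_\ell)\ge e^{\ell(\tau a_1^2/2-o(1))}$.

Thus $h\sum_\Gamma\tilde G\to\infty$. By (11) and (12), also $\int_{\mathbb R}\tilde G\to\infty$. All nodes eventually lie in $[-B',B']$, so $\Lambda(\tilde G)\to\infty$. This again contradicts (13). The case $\omega'\ge2\omega$ follows because $A$ is nonincreasing. ∎

We can now determine the exponent.

**Proposition 7 (main result).** *Let $S>0$, and let $A(\omega)$ and $\omega_c$ be given by (6) and (7). For spacings of scale $\lambda\in(0,\infty)$,*
$$\lim_{m\to\infty}-\frac1m\log\Delta_m(\delta_m)=E(S,\lambda):=\pi\sup_{\omega>\omega_c}\min\Bigl\{\frac1{\lambda\omega^2},\frac{\lambda}{A(\omega)^2}\Bigr\}.\tag{15}$$
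*For the best spacing,*
$$\lim_{m\to\infty}-\frac1m\log\inf_{\delta>0}\Delta_m(\delta)=E(S):=\sup_{\omega>\omega_c}\frac{\pi}{\omega A(\omega)}.\tag{16}$$
*Every exponent below $E(S,\lambda)$ is achieved by PMFs of the form $p_j=\delta_m\gamma(x_j)(1+O(e^{-cm}))$, where $c>0$ depends on that exponent.*

*Proof.* Let $0<E<E(S,\lambda)$ and $\ell=Em/2$. Since $A$ is nonincreasing, the type (3) satisfies $\omega>\omega_c$ and $B>A(\omega)$. Proposition 4, equation (2), and Proposition 1(i) give a PMF of the stated form with gap at most $e^{-Em+o(m)}$.

Conversely, suppose that the upper limit in (15) exceeds some $E>0$, and put $\ell=Em/2$. By Proposition 1(ii) and (2), there are nonnegative weights with $\|\Lambda\|\le e^{-\varepsilon\ell}$ along a subsequence. Proposition 6 shows that every $\omega'>\omega$ satisfies $\omega'>\omega_c$ and $A(\omega')\le B$. By (3), $E(S,\lambda)\ge E\omega^2/\omega'^2$. Letting $\omega'\downarrow\omega$ proves (15).

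For fixed $\omega$, the minimum in (15) is largest at $\lambda=A(\omega)/\omega$. Hence $\sup_\lambda E(S,\lambda)=E(S)$. Every sequence of spacings has a subsequence with a scale in $[0,\infty]$. To prove (16), it remains to show that the scales $0$ and $\infty$ allow no positive exponent.

Suppose the scale $\infty$ allows an exponent larger than $E>0$. With $\ell=Em/2$ we have $\omega_\ell\to0$. Refine $\Gamma$ by integer factors so that $\omega_\ell\to\omega_0/4$, and give the new nodes weight zero. Proposition 6 then yields $\omega_0/4\ge\omega_c$, contrary to (8).

For the scale $0$, we have $|X|\le\bar x$ with $\bar x\to\infty$ and $\bar x^2=o(m)$. Fix $t>1$ with $(t-1)^2>t^2/(1+S)$. The event $Y>t\bar x$ has probability $e^{-o(m)}$ under $q$, and a vanishing fraction of this probability under $q_{\mathbf p}$. Hence $\Delta(\mathbf p)\ge\int(\sqrt{q_{\mathbf p}}-\sqrt q)^2\ge e^{-o(m)}$. ∎

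## VI. Using the Sampled Gaussian

For the sampled Gaussian, the obstacle $Q$ itself takes the place of $u_\omega$. The thresholds $\omega_c$ and $A(\omega)$ become $r$ and $1$.

**Proposition 8.** *Let $S>0$. For spacings of scale $\lambda\in(0,\infty)$,*
$$\lim_{m\to\infty}-\frac1m\log\Delta^{\rm SG}_m(\delta_m)=E_{\rm SG}(S,\lambda):=\pi\min\Bigl\{\frac1{\lambda r^2},\lambda\Bigr\}.$$
*For the best spacing, the limit is $E_{\rm SG}(S)=\pi/r$.*

*Proof.* Let $0<E<E_{\rm SG}(S,\lambda)$. The type (3) has $\omega>r$ and $B>1$. Take $c_j=h$. By (11) with $u=Q$ and the bound $|G(a)|\le\|G\|e^{\ell(1-a^2)}$,
$$\|\Lambda\|\le e^{\ell(T+o(1))},\qquad T:=\max\{1-\omega^2/r^2,\ 1-B^2\}.$$
Here $T<0$. The tilt in Proposition 1(i) preserves sampled Gaussians, so $E$ is achievable.

Conversely, suppose sampled Gaussians achieve an exponent larger than $E>0$ along a subsequence. By (1) and Pinsker's inequality, $Y$ converges in law to $q$, and so $X$ converges in law to $\gamma$. The ratio $\Pr(1<X\le2)/\Pr(0<X\le1)$ decreases in $\nu$. For fixed $\nu$, it converges to the corresponding ratio of integrals of $e^{-\nu x^2}$, which decreases strictly. Hence $\nu\to1/(2S)$. Convergence of $\Pr(0<X\le1)$ then shows that
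$$c_j=h\rho(z_j),\qquad\rho(z)=e^{\alpha+\beta\ell z^2},\qquad\alpha,\beta\to0.$$

After the truncation of Proposition 1(ii), which can only decrease $B$, we have $\|\Lambda\|\le e^{-\varepsilon\ell}$. Pass to a subsequence of type $(\omega,B)$. Proposition 6 gives $B\ge a_0>0$. By (3), it suffices to prove $T\le0$. Suppose $T>0$. Then
$$T'=\max\Bigl\{0,\ 1-\frac{\omega^2}{1+S},\ 1-(1+S)B^2\Bigr\}$$
satisfies $T'<T<1$. We call a quantity *negligible* if its modulus is at most $e^{\ell(T'+o(1))}$.

We test $\Lambda$ on the unit vectors $g_\zeta=K(\cdot,\zeta)/\sqrt{K(\zeta,\zeta)}$. First let $G$ be $g_0=e^{\ell(1-(1+S)z^2)}$ or $z^2g_0$; both have bounded norm. For $G\rho$, the aliasing terms in (10) and the sum over the omitted grid points are negligible. Hence $\int G(1-\rho)$ is negligible. Evaluating the two integrals gives
$$\Bigl|e^\alpha\Bigl(1-\frac{\beta}{1+S}\Bigr)^{-n/2}-1\Bigr|\le e^{\ell(T'-1+o(1))},\qquad n=1,3.$$
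Thus $|\alpha|+|\beta|\le e^{\ell(T'-1+o(1))}$. Replacing $\rho$ by $1$ changes $\Lambda$ by a functional of negligible norm. The functional $\Lambda_0$ with weights $c_j=h$ therefore has negligible norm.

Now take $g_B=e^{\ell(1-z^2-S(z-B)^2)}$. Its aliasing terms are negligible, while the omitted grid points contribute at least $e^{\ell(1-B^2-o(1))}$ to $\Lambda_0(g_B)$. Hence $1-B^2\le T'$.

Finally take $g_{ib}=e^{\ell(1-Sb^2-2iSbz-(1+S)z^2)}$ with $b=\omega/r^2$. Here the omitted grid points are negligible. The $n$th aliasing term has exponent
$$1-Sb^2-\frac{(n\omega-Sb)^2}{1+S}.$$
This equals $1-\omega^2/r^2$ for $n=1$, and the sum over $n\ne0,1$ is negligible. Hence $1-\omega^2/r^2\le T'$.

We have shown $T\le T'$, a contradiction. The best scale is $\lambda=1/r$, and the scales $0$ and $\infty$ were excluded in the proof of Proposition 7. ∎

## VII. Explicit Results: ASK and Square QAM

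**Proposition 9.**

*(i) For every $S>0$, $E(S)>E_{\rm SG}(S)$. Also $E(S,\lambda)>E_{\rm SG}(S,\lambda)$ whenever $0<\lambda<1/r$.*

*(ii) For every $S>0$, $\pi\theta/2\le E(S)\le\pi\theta$. In particular, $E(S)/E_{\rm SG}(S)\to\infty$ as $S\to0$.*

*(iii) For $S\ge1/2$, we have $\omega_c=r$ and $E(S)\le\pi\sqrt{\theta/r}$. In this range, $E(S,\lambda)=E_{\rm SG}(S,\lambda)$ if and only if $\lambda\ge1/r$.*

*(iv) As $S\to\infty$, with an absolute constant $c>0$,*
$$E(S)=\pi\sqrt{\theta/r}\,\bigl(1-O(e^{-cr})\bigr),\qquad\frac{E(S)}{E_{\rm SG}(S)}=1+\frac1{12S}+O(S^{-2}).$$

*Proof.* (i) Since $\omega_c\le r$, we may let $\omega\downarrow r$ in (15) and (16). In particular,
$$E(S)\ge\frac{\pi}{rA(r)}.\tag{17}$$
Both claims follow once we show $A(r)<1$.

Suppose instead that $u_r(1)=0=Q(1)$. The function $Q-u_r$ is nonnegative, vanishes at $1$, and has Laplacian at most $2(r^2-1)$. Its mean over the disc of radius $t$ about $1$ is therefore $O(t^2)$. Put $w=(u_r-r|b|)_+$. As $t\to0$, the subharmonic functions $w(1+tz)/t$ then converge in $L^1_{\rm loc}$ to $(-2a-r|b|)_+$. The Laplacian of this limit is negative on the negative real axis, a contradiction.

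(ii) By (8), $\pi/(\omega_0a_0)\le E(S)\le2\pi/(\omega_0a_0)$, and $\omega_0a_0=2/\theta$. As $S\to0$, we have $\theta\to\infty$ and $\pi/r\to\pi$.

(iii) Put $b_\omega=\omega/(2r^2-2)$ and $v=Q-(r^2-1)(b_\omega-|b|)_+^2$. Then
$$v-\omega|b|=1-\operatorname{Re}z^2+(r^2-1)\bigl[(|b|-b_\omega)_+^2-b_\omega^2\bigr]$$
is subharmonic. Hence $v\in\mathcal U_\omega$, and $u_\omega=Q$ for $|b|\ge b_\omega$.

If $r^2\ge2$, this region contains $b=\omega/r^2$, where $M'(b)=2\omega$. The minimum in (7) is then $1-\omega^2/r^2$, so $\omega_c=r$. It follows that $E(S)\le\pi/(ra_0)=\pi\sqrt{\theta/r}$ and $E(S,\lambda)\le\pi/(\lambda r^2)$. The latter bound equals $E_{\rm SG}(S,\lambda)$ for $\lambda\ge1/r$. Together with (i), this gives the last claim.

(iv) The constants in this part are absolute. Consider $w$ on the rectangle $\sqrt3/2\le a\le1$, $|b|\le1/(2r)$. Since $w\le(Q-r|b|)_+$, it is at most $1/4$ on the left side and vanishes on the other three sides. By the maximum principle,
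$$w\le e^{-2r(a-\sqrt3/2)}\cos(2rb).$$
Thus $u_r(a)\le e^{-cr}$ for $0.9\le a\le1$.

Now consider $u_r-U$ on $\Omega\cap\{a>0.9\}$ with the slit removed. It is subharmonic there. It vanishes on $\partial\Omega$, is at most $e^{-cr}$ on the slit, and is at most $1$ on the line $a=0.9$. Let $b_0=a_0/\sqrt{r^2-1}$ be the minor semi-axis of $\Omega$. The maximum principle gives
$$u_r-U\le e^{-cr}+2e^{-(a-0.9)/b_0}\cos(b/b_0).$$
Evaluate this at $A(r)\in[a_0,1]$, where $u_r=0$. Since $a_0\to1$, equation (4) yields $r(A(r)-a_0)^{3/2}\le Ce^{-cr}$. Hence $A(r)=a_0+O(e^{-cr})$. The first claim follows from (17) and (iii). The second follows from $\sqrt{r\theta}=1+1/(6r^2)+O(r^{-4})$. ∎

The table evaluates these closed forms. Its last column is the exponent guaranteed in [5] for the unequally spaced Gauss quadrature constellation.

| $S$ | $E_{\rm SG}(S)$ | Bounds on $E(S)$ | $2\log(1+1/S)$ |
|---|---|---|---|
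| $-20$ dB | 3.111 | 4.16 to 8.34 | 9.230 |
| $0$ dB | 1.814 | 1.813 to 1.938 | 1.386 |
| $10$ dB | 0.686 | 0.685 to 0.692 | 0.191 |
| $20$ dB | 0.2216 | 0.2215 to 0.2218 | 0.020 |

At $10$ dB, the capacity achieving PMF improves the exponent of the sampled Gaussian by less than $1\%$. At $-20$ dB, it improves it by more than a third.

Part (iii) is an asymptotic counterpart of the behavior that [1] observed for 64-QAM. For $S\ge1/2$, the sampled Gaussian has the optimal exponent when the constellation is wide relative to the power constraint, that is, when $\lambda\ge1/r$. For every smaller positive scale, its gap exceeds that of the capacity achieving PMF by a factor exponential in $m$.
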